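# Identifiable Object Representations from Spatial Ambiguities: Two Unposed Views Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A single image does not determine a scene. Objects hide one another, show only some of their sides, and look the same when they are enlarged and moved away. Object-centric identifiability theory has treated these ambiguities as obstacles and has obtained its guarantees by restricting the prior or the decoder. We prove that the ambiguities themselves identify the objects. In slot models with a pinhole view map, the distribution of *pairs of unposed images* determines the visible objects, their correspondence across views, their geometry up to a slot-wise affine map, and the camera centres up to one global projective map. The decoder may be any injective piecewise analytic function of what is visible. Objects may be dependent, the occlusion masks are unknown, and the two views need not show every object. The conclusion fails if we remove occlusion, the size–depth ambiguity, or the second view.

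## 1. Introduction

Object-centric learning describes a scene by one vector, or *slot*, per object. Such a description supports reasoning only if the data determine it. Otherwise, two models that fit equally well may disagree about what the objects are. Most guarantees of this kind assume that an image determines all of its slots, which is false for photographs of a three-dimensional world.

Kori, Toni and Glocker (2025) asked whether several views, without camera annotations, restore identifiability. Their model, VISA, infers a global view vector from each image and aggregates view-specific slots into shared content. Their analysis rests on three restrictions. The latents follow Gaussian mixtures and the decoder is piecewise affine. The explicit view transformation is a planar affine map, which cannot express parallax. Finally, the views of each scene must jointly show every object, a condition they call *viewpoint sufficiency*. They found that violating this condition did little harm in experiments, and left its analysis open.

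We answer their question for perspective views without these restrictions. An object with centre $p$ and size $r$, seen from $q$, enters the image through $(p-q)/r$. When the camera moves, these vectors all change by multiples of one vector, so the matrix of view-specific slots changes by rank one. Maps that preserve rank-one differences are rigid. As a result, a competing model can locally do little more than take linear combinations of the true slots, however nonlinear its decoder is.

Occlusion removes this remaining freedom, because a combination of two objects cannot be computed from an image that hides one of them. Rigidity then carries the constraint to all other scenes, including those in which nothing is hidden. Our contributions are as follows.

(i) We formulate a nonparametric multi-view slot model with full occlusion, partially revealed attributes and unknown perspective cameras (Section 4).

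(ii) We prove that two views identify its objects and camera centres. This gives correct matching across views, invariance to the training viewpoints, and exact equivariance of the learned camera centre (Section 5).

(iii) We show that occlusion, the size–depth ambiguity and the second view are each needed, and that four fixed cameras cannot replace two random ones (Section 6).

## 2. Related Works

**Identifiable object-centric learning.** One line of work limits how slots interact in a diffeomorphic decoder, through compositionality (Brady et al., 2023), additivity (Lachapelle et al., 2023a) or interactions of bounded order (Brady et al., 2025). Another combines mixture priors with piecewise affine decoders (Kori et al., 2024, 2025), following Kivva et al. (2022). We impose neither kind of restriction. Our inductive bias is the pinhole view map, and our proof does not use these results.

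**Multi-view nonlinear ICA.** Paired observations identify shared content up to a nonlinear bijection (von Kügelgen et al., 2021), and individual factors under further assumptions (Gresele et al., 2019; Locatello et al., 2020). Ahuja et al. (2022) describe the remaining ambiguity by the symmetries of the mechanism relating a pair, a point of view that we share.

Partial visibility is also known to help. Yao et al. (2024) identify blocks when each view depends on a fixed subset of latents. Xu et al. (2024) allow instance-dependent masks for linear mixing, and for piecewise linear mixing with Gaussian latents and samples grouped by mask. Gao and Sick (2026) obtain affine identification from known measurement patterns, a common full view and dynamics with conditionally Gaussian innovations. Our occlusion assumption adapts the support condition of Lachapelle et al. (2023b), used by Xu et al. In our setting the masks are unknown, the prior and mixing are nonparametric, and no image determines even one slot.

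**Multi-view geometry.** Projective reconstruction starts from matched image points (Hartley and Zisserman, 2003), and the rank-one structure of parallax is familiar in that setting (Triggs, 2000). Here neither points nor matches are given. Chen et al. (2026) study when camera motion can be read from learned features by a supervised probe, whereas we use no pose labels. Our rigidity lemma is a local form of the theorems of Chow (1949) and Hua (see Wan, 1996). Local forms are known (Goncharov, 1987; Gindikin and Kaneyuki, 1998), and we include a short proof of the one we need. What is new is its use for identifiability and the argument that joins local solutions across unknown occlusions.

## 3. Preliminaries

**The size–depth ambiguity.** Let an object occupy $p+rB(a)$, where the attributes $a$ describe shape, orientation and texture. Scaling the object about the camera centre $q$ leaves its pinhole image unchanged. The image therefore depends on $(p,r)$ only through $w=(p-q)/r$. In suitable coordinates this is a linear projection:

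$$u=\frac1r\begin{pmatrix}p\\1\end{pmatrix}\in\mathbb R^4,\qquad P_q=[\,I_3\mid -q\,],\qquad w=P_qu .$$

The kernel of $P_q$ is spanned by $(q,1)$.

**Adjacency.** Two matrices in $\mathbb R^{3\times N}$ are *adjacent* if their difference has rank at most one. A locally defined map $F$ is *linear fractional* if

$$[\,I_3\mid F(Z)\,]=L(Z)\,[\,I_3\mid Z\,]\,G\tag{1}$$

for a fixed $G\in GL_{3+N}$ and invertible matrices $L(Z)$. Such maps preserve adjacency, since $Z$ and $Z'$ are adjacent exactly when the rows of $[I_3\mid Z]$ and $[I_3\mid Z']$ together span at most four dimensions.

**Identifiable representations.** The relation $\sim_s$ of Kori et al. (2024) allows a permutation of slots and one shared affine map. We must also allow each kind of object its own convention for its centre and unit size.

**Definition 3.1** (Change of frame). A change of frame consists of $H\in GL_4$ and measurable functions $\lambda(a)\ne0$ and $b(a)\in\mathbb R^4$. It sends a camera centre $q$ and an object $(u,a)$ to

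$$(\tilde q,1)\propto H(q,1),\qquad \tilde u=\lambda(a)\,Hu+b(a).\tag{2}$$

Since $\tilde u\propto H(p,1)+r\,b(a)/\lambda(a)$, object positions undergo the same projective map as the cameras, up to an offset that vanishes with the object's size.

## 4. Perspective Slot Formalism

A scene $c$ consists of $K$ slots $(u_k,a_k)\in\mathbb R^4\times\mathbb R^d$. We call $u=(u_1,\dots,u_K)$ its *layout* and write $a=(a_1,\dots,a_K)$.

**View model.** A view is a latent variable $v=(q,\eta)\in\mathbb R^3\times\mathbb R^m$. The vector $\eta$ collects orientation, focal length, lighting and other image-level properties.

**Visibility.** Each pair $(c,v)$ gives object $k$ a *tag* $\kappa_k$, which is either "hidden" or an element of a countable set. The tag of a visible object specifies a nonempty set $I_k\subseteq[d]$ of revealed attribute coordinates. It may carry further discrete information, such as depth order. The tagging rule is unknown and may depend on the whole scene. Thus an object can be occluded or out of frame, and the face that distinguishes a cube from a pyramid can be turned away.

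**Viewpoint specific slots.** The *code* of $(c,v)$ is

$$y(c,v)=\Big(v,\ \big\{(\kappa_k,\ w_k,\ a_{k,I_k}) : k\text{ visible}\big\}\Big),\qquad w_k=P_qu_k .$$

Its entries are unordered. The *labelled code* also records the index $k$ of each entry. For a code with $n$ entries, we write $Z=[-q\mid w_1\cdots w_n]\in\mathbb R^{3\times(n+1)}$ and let $\alpha$ be the vector of all revealed attributes.

**Mixing function.** One decoder $f$ maps codes to images in a Euclidean space. It absorbs camera rotation, perspective division and rendering.

**Definition 4.1** (Perspective slot model). A model generates $x=f(y(c,v))$ and $x'=f(y(c,v'))$, subject to two conditions.

- **(M1)** The tags are locally constant on an open set $O$ of pairs $(c,v)$. The law of $(c,v,v')$ has the same null sets as Lebesgue measure on $\{(c,v,v'):(c,v),(c,v')\in O\}$.
- **(M2)** The decoder is injective and real analytic on an open set of codes of probability one.

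Condition (M1) allows dependence among objects and cameras, as well as constraints such as non-intersection. The regularity in (M2) covers networks built from affine layers, ReLU and softmax attention. Injectivity concerns only the code, so the map from scenes to images is never injective.

**Representation matching.** If object $k$ is visible in both views, then

$$w_k-w_k'=\rho_k\,(q'-q),\tag{3}$$

where $\rho_k$ is the last coordinate of $u_k$. By (M1), entries from different objects almost surely do not differ by a multiple of $q'-q$. Two codes therefore determine which entries match, and determine $u_k$ for each matched entry.

## 5. Theoretical Analysis

We make assumptions on the true model only. A *feature* of object $k$ is either its vector $w_k$ or one of its $d$ attribute coordinates. All scene–view pairs below are understood to lie in $O$.

**Assumption 5.1** (Regular scenes). There are $K\ge2$ objects, and the following hold.

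(a) The set $O$, the law and the tagging rule are symmetric under relabelling of objects. The attribute tuples that occur form $\mathcal A^K$ for an open set $\mathcal A\subseteq\mathbb R^d$.

(b) For each $a\in\mathcal A^K$ and each feature, the layouts in which some view reveals that feature form a connected set.

(c) For each $a\in\mathcal A^K$ and $k\ne l$, some layout and view show both $k$ and $l$.

**Assumption 5.2** (Occlusion). Let $k\neq l$, fix a feature of $k$, and let $a,a'\in\mathcal A^K$ agree outside entry $l$. Then there are pairs $((u,a),v)$ and $((u',a'),v)$ with the same labelled code, in which the feature is revealed and $l$ is hidden.

This says that an object can be hidden whatever it looks like. It is required only of some layouts, and these may have arbitrarily small probability. Neither assumption asks the two sampled views to show every object.

> **Example: Balls in a room.** Place $K$ disjoint coloured balls of arbitrary radii in a box, with a panoramic camera anywhere in the free space. Each ball is visible from points close to it. Any two layouts can be joined by shrinking, moving and regrowing the balls. Two balls can be seen side by side, and a small ball of any colour can hide behind another. These facts are what the assumptions ask of an exchangeable prior.

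Tildes refer to a second perspective slot model. It has its own number of slots, dimensions $\tilde d$ and $\tilde m$, prior, tagging rule and decoder. Its representation of an image is $\tilde y=\tilde f^{-1}(x)$.

**Lemma 5.3** (Local rigidity). *Suppose two models give the same law of $(x,x')$. Then $\Phi=\tilde f^{-1}\circ f$ is an analytic diffeomorphism between open sets of codes of probability one, and it preserves the number $n$ of entries. Near each code with $n\ge1$, the vector $\tilde\alpha$ is a diffeomorphic function of $\alpha$, and $\tilde Z=F_\alpha(Z)$. For fixed $\alpha$, either $F_\alpha$ is linear fractional, or $n=2$ and $F_\alpha$ is a linear fractional function of $Z^\top$.*

*Proof sketch.* Pairs of codes lie on countably many submanifolds. Those of largest codimension consist of pairs that reveal the same features. By (3), the matrices of such pairs are adjacent. Hence $\Phi$ preserves adjacency, and the local form of Chow's theorem applies. ∎

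**Theorem 5.4** (Two views identify objects and cameras). *Let the true model satisfy Assumptions 5.1 and 5.2, and let any other perspective slot model give the same law of $(x,x')$. Then there are a single change of frame $(H,\lambda,b)$ and measurable maps $\psi_I$, $I\subseteq[d]$, with the following property.*

*Almost surely, $y$ and $\tilde y$ have the same number of entries. If this number is positive, the entries can be paired so that, for every visible object $k$,*

$$(\tilde q,1)\propto H(q,1),\qquad \tilde w_k=P_{\tilde q}\big(\lambda(a_k)Hu_k+b(a_k)\big),\qquad \tilde a_{k,\tilde I_k}=\psi_{I_k}(a_k).\tag{4}$$

*Near almost every code, $\tilde a_{k,\tilde I_k}$ is an analytic diffeomorphic function of $a_{k,I_k}$ alone.*

> **Intuition: Rare occlusions constrain every scene.** Lemma 5.3 still permits a learned slot such as $u_1+\tfrac12u_2$. The coefficient $\tfrac12$ must be the same in all views of one scene. It is also unchanged when objects slide along their lines of sight while growing, because the image stays the same. Alternating these two moves connects the layouts, so the coefficient is constant. One view that shows object 1 and hides object 2 forces it to be zero.

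*Proof sketch.* Each code carries a matrix $G$ from (1). For two views of a scene, these matrices agree on the objects visible in both. Any quantity with this agreement property depends only on the attributes of the object concerned. Applying this principle three times excludes transposition, separates the geometry, and separates the attributes. Appendix A gives the complete proofs. ∎

**Remark.** The ambiguity in (4) cannot be reduced in general. If visible objects reveal all their attributes, every analytic change of frame acts invertibly on codes off a null set, so a decoder can undo it. The theorem also applies to more than two views, by keeping a pair, and to independent Gaussian pixel noise of known variance, by deconvolution.

**Theorem 5.5** (Matching, invariance and equivariance). *In the setting of Theorem 5.4, the following hold almost surely.*

*(i) The second model matches two entries across views exactly when they come from the same true object. The geometry it assigns to that object is $\tilde u_k=\lambda(a_k)Hu_k+b(a_k)$.*

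*(ii) Suppose two models fit data from two different viewpoint distributions, each satisfying the assumptions with the same $\mathcal A$. Then their object geometries differ by a change of frame, even if the two sets of viewpoints are disjoint.*

*(iii) If the centres of two nonempty views are related by a rigid motion with homogeneous matrix $g$, their learned centres are related by $HgH^{-1}$, whatever the scenes.*

When attributes play no part in visibility, we obtain an exact criterion.

**Theorem 5.6** (Occlusion criterion). *Let Assumption 5.1 hold. Suppose that membership in $O$ and the tags do not depend on $a\in\mathcal A^K$, and that visible objects reveal all their attributes. Then the conclusion of Theorem 5.4 holds for every model with the same law if and only if, with positive probability, a view shows one object and hides another.*

## 6. Case Studies

The following constructions show that the main ingredients are needed. To *transport* a model along a bijection of scenes means to push forward its prior, its set $O$ and its tags. If the bijection induces a piecewise analytic bijection of codes, composing $f$ with the inverse leaves every image unchanged.

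**Case Study 1: No occlusion.** Suppose every view shows all objects or none. Transport the model along $\tilde u_k=u_k+\sum_lu_l$. On codes this is the invertible map $\tilde w_k=w_k+\sum_lw_l$, which does not use labels. The new model has the same law for any number of views.

Here $\tilde q=q$, so (4) would force $H$ to be scalar. Given $(a,q)$, each $\tilde w_k$ would then be an affine function of a single $w_j$. This fails almost surely.

**Case Study 2: No size–depth ambiguity.** Let codes contain $u_k$ in place of $P_qu_k$, as for a depth camera. Suppose that on some open set of scenes every view reveals everything. Assumption 5.2 permits this, since it concerns only some layouts.

Choose a small ball of such scenes that is disjoint from its relabellings. Rotate it about its centre in a coordinate plane involving two objects. Extend this map symmetrically to the relabelled balls, and by the identity elsewhere. The affected codes determine their scenes up to relabelling, so the map induces a bijection of codes. The transported model has the same law and mixes two objects. A more informative sensor can therefore destroy identifiability.

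**Case Study 3: One view.** We adapt the usual argument for nonlinear ICA (Hyvärinen and Pajunen, 1999). Let $T$ rotate a small ball of codes in a plane spanned by attributes of two different entries, and let it fix all other codes. The law of $T(y)$ has a positive density $\omega$ with respect to the law of $y$.

Reweight the law of $(c,v)$ by $\omega(y(c,v))$, draw $v'$ as a conditionally independent copy of $v$ given $c$, and use the decoder $f\circ T^{-1}$. This model satisfies (M1) and (M2), reproduces the law of $x$, and mixes two objects.

**Case Study 4: Four fixed cameras.** Suppose all scenes are seen from the same four affinely independent centres $q_1,\dots,q_4$. Write $u_k$ in the basis $(q_i,1)$. Then $P_{q_i}u_k$ is equivalent to the three coordinates other than the $i$th. Applying $\sinh$ to each coordinate of each slot therefore induces a bijection of codes. The transported model has the same four-view law, but its geometry is not an affine function of $u_k$.

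## 7. Conclusion & Discussion

Two unposed views identify objects and camera centres without mixture priors, additive decoders or viewpoint sufficiency. The size–depth ambiguity reduces a nonlinear indeterminacy to a linear one and links different scenes. Occlusion then assigns one object to each slot.

**Limitations & future work.** The theorem concerns exact population distributions and says nothing about sample size or optimisation. It recovers what is seen, not objects hidden in both views. Both models must use the view map $P_q$, so the result is not a guarantee for VISA as implemented.

Condition (M2) requires an image to determine its viewpoint, for instance through a fixed background. It also neglects finite resolution and depth cues such as cast shadows. Condition (M1) excludes fixed camera rigs and objects constrained to rest on a floor. Quantitative stability and the exact threshold for fixed rigs are natural next questions.

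## Appendix A. Proofs

We repeatedly use the fact that a nonzero analytic function on a connected manifold has a null zero set. We discard the null set of codes in which two entries have the same index set and the same revealed attributes. The remaining codes form a countable disjoint union of analytic manifolds with local coordinates $(Z,\alpha,\eta)$. The map $(c,v)\mapsto y$ is a submersion, so the law of $y$ has the same null sets as volume on its open image.

Assumptions 5.1 and 5.2 are used only in Section A.4.

### A.1 Maps that preserve adjacency

We use Hua's theorem (Wan, 1996, Chapter 3). For $N\ge2$, a bijection of $\mathbb R^{3\times N}$ that preserves adjacency in both directions has the form $X\mapsto M_1XM_2+M_0$ or, when $N=3$, possibly $X\mapsto M_1X^\top M_2+M_0$, with $M_1,M_2$ invertible. We need it only for linear maps.

For nonzero $s\in\mathbb R^N$ and $t\in\mathbb R^3$, call $Z+\mathbb R^3\otimes s$ a *column flat* and $Z+t\otimes\mathbb R^N$ a *row flat*. Two rank-one matrices are adjacent exactly when their left factors or their right factors are parallel. It follows that every set of pairwise adjacent matrices lies in a flat. Distinct flats meet in at most a line.

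Identify $Z$ with the row space of $[I_3\mid Z]$. A column flat then consists of 3-spaces inside a fixed 4-space, and a row flat consists of 3-spaces containing a fixed 2-space. Hence linear fractional maps preserve the two kinds of flat, while transposition exchanges them.

**Lemma A.1** (Local Chow theorem). *Let $F$ be a germ of an analytic diffeomorphism of $\mathbb R^{3\times N}$, $N\ge2$, such that $F$ and $F^{-1}$ preserve adjacency. Then $F$ is linear fractional, or $N=3$ and $F$ is a linear fractional function of $Z^\top$. The matrix $G$ is unique up to a scalar and is determined by the 2-jet of $F$.*

*Proof.* The differential of $F$ maps the set of rank-one matrices onto itself, so Hua's theorem applies to it. After composing with affine linear fractional maps, and with transposition if necessary, we may assume that $F(0)=0$ and $DF(0)=\mathrm{id}$.

A line with rank-one direction is the intersection of a column flat and a row flat. Small pieces of these flats are mapped into flats. The image flats are distinct, because $F^{-1}$ preserves adjacency. So $F$ maps the line locally into a line, and $D^2F(X)[Y,Y]$ is parallel to $DF(X)Y$ for every rank-one $Y$.

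Suppose $F\ne\mathrm{id}$, and write $F=\mathrm{id}+Q+\cdots$, where $Q\neq0$ is the lowest nonlinear homogeneous term. The rank-one matrices form a manifold whose tangent space at $Y=ts^\top$ is

$$T_Y=t\otimes\mathbb R^N+\mathbb R^3\otimes s.$$

Expanding the rank-one matrix $DF(\varepsilon X)Y$ in $\varepsilon$ gives $DQ(X)Y\in T_Y$. Differentiate this in $X$, and expand the parallelism above in the same way. For all $X,Y'$ and all rank-one $Y$, we obtain

$$D^2Q(X)[Y,Y']\in T_Y,\qquad D^2Q(X)[Y,Y]\in\mathbb RY.\tag{5}$$

Fix $X$ and write $D^2Q(X)[ts^\top,ts^\top]=\ell(t,s)\,ts^\top$. For fixed $s\ne0$, the functions $g_i=\ell\,t_i$ are quadratic forms in $t$ with $t_2g_1=t_1g_2$. Thus $t_1$ divides $g_1$, and $\ell$ is linear in $t$. Likewise it is linear in $s$. So $\ell=2s^\top\Lambda t$ for a matrix $\Lambda=\Lambda(X)\in\mathbb R^{N\times3}$ that is polynomial in $X$. Define the symmetric bilinear map

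$$B(Y,Y')=D^2Q(X)[Y,Y']-Y\Lambda Y'-Y'\Lambda Y .$$

For rank-one $Y$, we have $B(Y,Y)=0$ and $B(Y,Y')\in T_Y$. Polarising the first identity in $t$ and then in $s$ gives

$$B(ts^\top,t's'^\top)=-B(ts'^\top,t's^\top).$$

Take $t,t'$ independent and $s,s'$ independent. The left side lies in $T_{ts^\top}\cap T_{t's'^\top}=\operatorname{span}(ts'^\top,t's^\top)$. The right side lies in $\operatorname{span}(ts^\top,t's'^\top)$. Both therefore vanish, and $B=0$.

Now differentiate the identity $B=0$ in $X$, and put $\Lambda'=D\Lambda(X)$. With $Y=ts^\top$ and $Y'=t's'^\top$ as above, the symmetry of $D^3Q$ gives

$$2\big(s^\top\Lambda'(Y')t\big)\,Y=Y\Lambda'(Y)Y'+Y'\Lambda'(Y)Y .$$

The right side lies in $\operatorname{span}(ts'^\top,t's^\top)$, which does not contain $Y$. Hence $\Lambda'=0$. So $Q$ has degree two, and $Q(X)=X\Lambda X$.

The map $M(X)=(I-X\Lambda)^{-1}X=X+X\Lambda X+\cdots$ is linear fractional. The composition $M^{-1}\circ F$ satisfies the same hypotheses and has no quadratic term, so it is the identity. This proves the stated form and computes $G$ from the 2-jet. Finally, a matrix that fixes an open set of 3-spaces fixes all of them, and is therefore scalar. ∎

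### A.2 From distributions to adjacency

**Lemma A.2.** *Let $(M_i)$ and $(N_j)$ be countable families of embedded analytic submanifolds of an analytic manifold. Suppose the sums of their volume measures have the same null sets. Then almost every point of each $M_i$ has a neighbourhood in $M_i$ that is an open subset of some $N_j$.*

*Proof.* Consider the points of $M_i$ that lie in no $N_j$ of dimension at most $\dim M_i$. They form a null set in every $N_j$, hence also in $M_i$. Near each of its points, $M_i\cap N_j$ is the zero set of finitely many analytic functions on $M_i$. It therefore agrees with its interior in $M_i$ up to a null set. At an interior point with $\dim N_j\le\dim M_i$, the dimensions are equal and the inclusion is open. ∎

**The transition map.** An injective analytic map is an immersion off a null set, by the rank theorem. Up to null sets, each model's codes are thus covered by countably many open sets on which its decoder is an embedding. Apply Lemma A.2 to their images. It shows that $\Phi=\tilde f^{-1}\circ f$ is a local analytic diffeomorphism at almost every code.

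Being injective, $\Phi$ is a diffeomorphism between open sets of probability one. We take these inside the images of $O$ and $\tilde O$. The map $\Phi\times\Phi$ sends the law of $(y,y')$ to the second model's law of code pairs.

**Sheets.** Fix $(c,v,v')$ with $q\ne q'$. Let $A,A'$ be the visible sets and let $C=A\cap A'$. Let $Z_C$ consist of the first column of $Z$ and the columns indexed by $C$. By (3), nearby code pairs satisfy

$$\operatorname{rank}(Z_C-Z'_C)\le1,\tag{R1}$$

$$\text{attribute coordinates revealed in both views agree.}\tag{R2}$$

These conditions define a submanifold. Its codimension is $2|C|$ plus the number of shared attribute coordinates. We can solve (3) analytically for $\rho_k$ and then for $u_k$, so $(c,v,v')\mapsto(y,y')$ is locally a submersion onto this submanifold.

Call the image of a small neighbourhood a *sheet*. By (M1), the law of code pairs has the same null sets as the sum of the volumes of countably many sheets. Lemma A.2 now gives:

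**(S)** *Near almost every point of each sheet, $\Phi\times\Phi$ maps the sheet onto an open piece of a sheet of the second model. The same holds with the models exchanged.*

**Proof of Lemma 5.3.** Take a code in the domain of $\Phi$ with $n$ entries and $h$ revealed attribute coordinates. Let $U$ be a coordinate box around it. Choose $U$ so small that, throughout $U$, the revealed attribute data of different entries range over disjoint sets, and likewise throughout $\Phi(U)$.

A sheet in $U\times U$ has codimension at most $2n+h$. Equality requires each entry to be matched with one that has the same index set and the same attribute values. By the choice of $U$, each entry is then matched with itself. The sheets of codimension $2n+h$ are thus open subsets of

$$\Delta=\{(y,y')\in U\times U:\ \operatorname{rank}(Z-Z')\le1,\ \alpha=\alpha'\}.$$

Such sheets exist, since we may take two nearby views of one scene. The same statements hold in $\Phi(U)$. By (S), the two largest codimensions agree, so $2n+h=2\tilde n+\tilde h$. Moreover, a nonempty open part of $\Delta$ is mapped into $\tilde\Delta$. In particular, $n=0$ exactly when $\tilde n=0$. Assume from now on that $n\ge1$.

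Parametrise $\Delta$ by $(y,t,s,\eta')$, with $y'=(Z+ts^\top,\alpha,\eta')$. The parameter domain is open, and it is connected because $t$ can be shrunk to zero. The equations of $\tilde\Delta$ are analytic in these parameters and hold on a nonempty open set. Hence $\Phi\times\Phi$ maps all of $\Delta$ into $\tilde\Delta$. By symmetry, the inverse has the corresponding property on a smaller neighbourhood.

It follows that $\tilde\alpha$ is constant along $\eta$ and along rank-one directions in $Z$. These directions span, so $\tilde\alpha$ depends only on $\alpha$. By symmetry, $\alpha\mapsto\tilde\alpha$ is a local diffeomorphism. Thus $h=\tilde h$ and $n=\tilde n$.

For fixed $\alpha$, the differential of $\Phi$ maps the cone $\{(\delta Z,\delta\eta):\operatorname{rank}\delta Z\le1\}$ onto its counterpart. The translations preserving this cone are exactly those with $\delta Z=0$, so this subspace is also mapped onto its counterpart. Hence $\tilde Z$ does not depend on $\eta$. Thus $\tilde Z=F_\alpha(Z)$, where $F_\alpha$ is a local diffeomorphism that preserves adjacency in both directions. Lemma A.1 completes the proof. ∎

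### A.3 Comparing two views

Call a code *transposed* if the second alternative of Lemma 5.3 holds there. Let $E=\mathbb R^4\oplus\mathbb R^K$, let $e_k$ be the basis of the second summand, and put

$$E_A=\mathbb R^4\oplus\operatorname{span}(e_k:k\in A).$$

Define $\tilde E_J$ and $\tilde e_j$ in the same way for the set $J$ of entries of $\tilde y$. Note that $[I_3\mid Z]=[P_q\mid w_A]$. An untransposed labelled code with visible set $A\ne\emptyset$ therefore carries an isomorphism $G:\tilde E_J\to E_A$ such that

$$[\,P_{\tilde q}\mid\tilde w_J\,]=L(Z)\,[\,P_q\mid w_A\,]\,G\tag{6}$$

for all nearby codes with the same $\alpha$. By Lemma A.1, $G$ is, up to a scalar, a Borel function of the labelled code.

**Lemma A.3** (Agreement). *Almost surely on the event $C=A\cap A'\ne\emptyset$, the learned codes have a set $\tilde C$ of matched entries with $|\tilde C|=|C|$, and the following hold.*

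*(a) Each true attribute coordinate revealed in both views is locally a function of the shared learned attribute coordinates alone. The function is the same in both views.*

*(b) If one code is transposed, then so is the other, and $A=A'$.*

*(c) If neither is transposed, then $G$ and $G'$ are proportional on $\tilde E_{\tilde C}$ and map it onto $E_C$.*

*Proof.* Work at a point where (S) holds. By the form of $\Phi$ in Lemma 5.3, the two attribute maps carry the local solutions of (R2) onto those of its learned version. With attributes fixed, $F\times F'$ does the same for (R1). Comparing codimensions gives $|\tilde C|=|C|$.

(a) Write the true coordinate as $\chi(z,\zeta)$ in the first view and as $\chi'(z,\zeta')$ in the second. Here $z$ lists the shared learned coordinates and $\zeta,\zeta'$ list the others. On the learned sheet, $z,\zeta,\zeta'$ vary freely and $\chi=\chi'$. So both equal one function of $z$.

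(b) Let $y$ be transposed. Suppose a small piece of a column flat through $Z$ satisfies (R1) with $Z'$. Its image is an open piece of a row flat $\tilde Z+t\otimes\mathbb R^3$, where the direction of $t$ does not depend on $Z'$. Write $\tilde Z_{\tilde C}-\tilde Z'_{\tilde C}=(\tilde q'-\tilde q)s'^\top$ with $s'\ne0$. Adding $ts^\top$ keeps the rank at most one for all small $s\in\mathbb R^{|C|+1}$. Choosing $s$ independent of $s'$ gives

$$\tilde q'\in\tilde q+\mathbb Rt.\tag{7}$$

If $C\neq A$, use the flat obtained by varying an unshared column. Then (7) holds for every nearby $Z'$ related to $Z$. This is impossible, because the learned version of (R1) leaves $\tilde q'$ free when $\tilde Z$ is fixed. So $C=A$.

Suppose that $y'$ is not transposed. For a fixed layout, varying $q$ and $q'$ moves $Z$ and $Z'$ in column flats, and all these pairs satisfy (R1). By (7), $\tilde q'$ stays on a line as $q'$ varies. But $\tilde Z'$ sweeps an open piece of a column flat, on which the first column is either constant or fills an open set. Hence $\tilde q'$ is constant.

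The differential of $\tilde q'$ at $Z'$ thus vanishes on $\mathbb R^3\otimes(1,\rho_{A'})$. Moving the $u_k$ along $(q',1)$ leaves $Z'$ fixed and varies $\rho_{A'}$ over an open set. Repeating the argument for these layouts shows that the differential vanishes on a spanning set. This contradicts the invertibility of $DF'$. So $y'$ is transposed, and then $C=A'$ as well.

(c) Let $\Gamma,\Gamma':\tilde E_{\tilde C}\to E$ be the restrictions of $G,G'$. Both are injective. Put $\Sigma_u=[I_4\mid u]:E\to\mathbb R^4$. By (6), the learned version of (R1) says that

$$\operatorname{rank}\begin{bmatrix}P\,\Sigma\,\Gamma\\ P'\,\Sigma\,\Gamma'\end{bmatrix}\le4\tag{8}$$

for $(P,P',\Sigma)=(P_q,P_{q'},\Sigma_u)$, with $(q,q',u)$ in an open set. Every nearby triple of matrices can be brought to this form by a change of basis in $\mathbb R^4$ and row operations on $P$ and $P'$. Since (8) is a polynomial condition, it holds for all $P,P',\Sigma$.

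Let $\Sigma$ have rows $\phi_1,\dots,\phi_4$. Let $P$ select rows $1,2,3$ and let $P'$ select rows $1,2,4$. By injectivity, $\phi_2\Gamma$, $\phi_3\Gamma$ and $\phi_4\Gamma'$ can be arbitrary functionals on $\tilde E_{\tilde C}$, which has dimension at least five. If $\phi_1\Gamma$ and $\phi_1\Gamma'$ were independent, we could therefore violate (8).

So $\phi\Gamma'=\mu(\phi)\,\phi\Gamma$ whenever $\phi\Gamma\neq0$. Applying this to two functionals with independent images and to their sum shows that $\mu$ is constant. Thus $\Gamma'=\mu\Gamma$. The common image lies in $E_A\cap E_{A'}=E_C$, and equals $E_C$ by dimension. ∎

### A.4 From local to global

**Lemma A.4** (Propagation). *Fix a feature of object $k$. Let $\theta$ be a Borel function on the labelled codes that reveal it, with values in a standard Borel space. Suppose that $\theta(y)=\theta(y')$ almost surely when both views reveal the feature. Then there is a measurable $\Theta$ such that $\theta(y)=\Theta(a_k)$ almost surely when $y$ reveals it.*

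*Proof.* We may take the values in $[0,1]$. Let $S$ be the open set of scenes in which some view reveals the feature. By (M1), for almost every $c\in S$, the value $\theta(y(c,v))$ is the same for almost all such views. Call it $\Theta(c)$.

Each point of $S$ has a box neighbourhood $N$ and a box $V$ of views such that, on $N\times V\subseteq O$, the tags are constant and the feature is revealed. For almost every $v\in V$, we have $\Theta=\theta(y(\cdot,v))$ almost everywhere on $N$. The right side is unchanged when any $u_l$ moves along $(q,1)$. So the distributional derivative of $\Theta$ in that direction vanishes.

Four such views can be chosen with vectors $(q,1)$ spanning $\mathbb R^4$. Hence $\Theta$ is almost everywhere independent of $u$ on $N$. Cover $S$ by countably many boxes. Fubini's theorem and Assumption 5.1(b) then show that $\Theta$ is almost everywhere a function of $a$ alone.

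Now let $l\ne k$, and let $a,a'$ agree outside entry $l$. Take the two pairs given by Assumption 5.2. Near each, the map that records the labelled code, the unrevealed coordinates of $a_{-l}$, and $a_l$ is a submersion. The first two components agree at the two pairs. Therefore

$$\Theta(a_{-l},a_l)=\theta(y)=\Theta(a_{-l},a'_l)$$

for almost all nearby $(a_{-l},a_l,a_l')$. Such neighbourhoods cover $\mathcal A^{K+1}$. So $\Theta$ is almost everywhere independent of each $a_l$ with $l\ne k$. ∎

**Proof of Theorem 5.4.** Lemma 5.3 gives the claim about the number of entries. By Assumption 5.2 and (M1), we also have:

**(H)** *For almost every $a$, every $l\neq k$ and every feature of $k$, there is positive conditional probability that the feature is revealed while $l$ is hidden.*

*Step 1: Almost no code is transposed.* When $k$ is visible, put $\theta(y)=l$ if $y$ is transposed with $A=\{k,l\}$, and put $\theta(y)=0$ otherwise. By Lemmas A.3(b) and A.4, $\theta$ is a function of $a_k$. By (H), this function almost never equals any $l\ne k$. So it is zero.

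*Step 2: Geometry.* Scale $G$ so that the matrix of its restriction $\Gamma_0:\mathbb R^4\to E$ has first nonzero entry $1$. The proportionality in Lemma A.3(c) then becomes equality. For visible $k$, write

$$G^{-1}e_k=z+\sum_{j\in J}\beta_j\tilde e_j\quad(z\in\mathbb R^4),\qquad \Xi_k=\{G\tilde e_j:\beta_j\ne0\}\subseteq E_A .$$

If $k$ is visible in both views, then $e_k\in E_C$. Its expansion involves only matched entries and is the same in both views. By Lemma A.4, $(\Gamma_0,\Xi_k)$ is a function of $a_k$ whenever $k$ is visible.

By Assumption 5.1(c), the functions giving $\Gamma_0$ in terms of $a_k$ and in terms of $a_l$ agree almost everywhere on $\mathcal A^2$. So $\Gamma_0$ is constant. Its image lies in $E_A$ for almost every nonempty view. By (H), that image has no component along any $e_l$. Hence $\Gamma_0=H^{-1}$ for some $H\in GL_4$.

By (H) again, $\Xi_k\subseteq\mathbb R^4+\mathbb Re_k$. The vectors $G\tilde e_j$ are independent modulo $G(\mathbb R^4)=\mathbb R^4$, so $\Xi_k$ has at most one element. It is nonempty because $e_k\notin\mathbb R^4$. We can therefore write its element as

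$$G\tilde e_{j(k)}=\lambda(a_k)\,e_k+H^{-1}b(a_k),\qquad\lambda(a_k)\ne0 .$$

The map $k\mapsto j(k)$ is injective, and hence a bijection from $A$ to $J$. Give learned entry $j(k)$ the label $k$. Matched learned entries receive the same label in both views, by Lemma A.3(c).

The first four columns of (6) read $P_{\tilde q}=LP_qH^{-1}$. Comparing kernels gives $(\tilde q,1)\propto H(q,1)$. Column $j(k)$ reads

$$\tilde w_k=LP_q\big(\lambda(a_k)u_k+H^{-1}b(a_k)\big)=P_{\tilde q}\big(\lambda(a_k)Hu_k+b(a_k)\big).$$

*Step 3: Attributes.* Suppose $y$ reveals $a_{k,i}$. By Lemma 5.3, this coordinate is locally an analytic function of $\tilde\alpha$. Let $\theta_{k,i}(y)$ list the learned coordinates on which this germ depends, recording the label, index and value of each. This list is Borel, since dependence is read from Taylor coefficients. By Lemmas A.3(a) and A.4, $\theta_{k,i}$ is a function of $a_k$. By (H), it contains no label $l\ne k$.

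The local diffeomorphism $\tilde\alpha\mapsto\alpha$ is therefore block diagonal by objects. Its Jacobian is invertible, so every block is square and invertible. This proves the last claim of the theorem. It also shows that each learned attribute coordinate of entry $k$ appears in $\theta_{k,i}$ for some $i\in I_k$. The union of these lists defines $\psi_{I_k}(a_k)$.

*Step 4: One map for all objects.* So far, $\lambda$, $b$ and $\psi_I$ could depend on the index $k$. With the normalisation $G|_{\mathbb R^4}=H^{-1}$, however, their values are determined by the unlabelled code with one entry marked. By Assumption 5.1(a), the joint law of $a_k$ and this marked code is the same for every $k$. The functions therefore agree almost surely. ∎

**Proof of Theorem 5.5.** By (4), the two learned entries of object $k$ are $P_{\tilde q}\tilde u_k$ and $P_{\tilde q'}\tilde u_k$. They satisfy the matching relation (3), and they determine $\tilde u_k$ because $\tilde q\ne\tilde q'$.

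For $k\neq l$, condition on $a$, $u_l$ and the views. Then $u_k$ has a density, and $u_k\mapsto P_{\tilde q}\tilde u_k$ is an affine surjection onto $\mathbb R^3$. A false match thus has probability zero. This proves (i).

For (ii), apply (i) to both models and eliminate $u_k$, which gives

$$\tilde u^{(2)}_k=\frac{\lambda_2(a_k)}{\lambda_1(a_k)}\,H_2H_1^{-1}\big(\tilde u^{(1)}_k-b_1(a_k)\big)+b_2(a_k).$$

Statement (iii) follows from $Hg(q,1)=(HgH^{-1})H(q,1)$. ∎

**Proof of Theorem 5.6.** Suppose some view shows one object and hides another. By symmetry, this happens for every ordered pair of objects. Since attributes do not affect visibility, Assumption 5.2 holds, and Theorem 5.4 applies. Otherwise every view shows all objects or none, and Case Study 1 gives a model with the same law that violates (4). ∎
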